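\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mb}[1]{\mathbf{#1}}

\begin{document}
\begin{frontmatter}

\title{Optimal confidence sets for specific spatial coefficients: odd cycles, random walks and weak regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how precisely the coefficient of one region can be learned in a spatial autoregressive (SAR) panel where each of $n$ regions has its own coefficient, the innovations have unknown heteroskedasticity, and the regressors may be weak or absent. The result covers every connected, non-complete contiguity graph of bounded degree and every number of periods $T\ge2$. At spatial independence, the order of the shortest valid confidence interval solves one equation in the Green function of the random walk on the graph. On a growing map without regressors, length $T^{-1/2}$ is attainable if and only if the map has an odd cycle or the walk is transient.
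Under a mild degree condition, covariances identify all coefficients globally, apart from the sign of a checkerboard pattern. This is proved for homoscedastic innovations on maps without triangles, and for heteroskedastic innovations with small coefficients. In both cases the minimax length on an $n_1\times n_2$ rook grid, $n_1\le n_2$, without regressors has order $(nT)^{-1/4}+(n_1T)^{-1/3}+(\log T/T)^{1/2}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In the SAR model of \citet{cliff}, a single number measures the dependence of every region on its neighbors. Its estimation is well understood, also under unknown heteroskedasticity \citep{lee,kp,linlee}. Panel data make it possible to give each region its own coefficient. \citet{cruz} proposed the following specification, to which regional intercepts are added here:
\begin{equation}\label{sender}
y_{jt}=\sum_{k=1}^n\rho_kw_{jk}y_{kt}+\alpha_j+\mb x_{jt}^\top\bm\beta+\epsilon_{jt}
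\end{equation}
where $w_{jk}$ are row-standardized contiguity weights and $\rho_k$ is the influence of region $k$ on its neighbors. They state normal limits for fixed $n$, simulate on rook grids, and report a standard error for each of 48 US states. Their simulations suggest that precision is governed by $T$ much more than by $n$. \citet{abp} attach the coefficient to the receiving region instead:
\begin{equation}\label{receiver}
y_{jt}=\rho_j\sum_{k=1}^nw_{jk}y_{kt}+\alpha_j+\mb x_{jt}^\top\bm\beta+\epsilon_{jt}
\end{equation}
Allowing regional slopes as well, they obtain identification conditions and normal limits for the quasi maximum likelihood estimator.

\citet{csz} and \citet{ccsy} added common factors to \eqref{receiver}, and \citet{peng} studied a sparse version of \eqref{sender}. All three use the regressors as instruments. For a common coefficient, \citet{martellosio} analyzed identification from the first two moments, while \citet{hayes} and \citet{wang} showed that estimation can fail when degrees grow.

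The normal limits for specific coefficients require strong instruments or a nonsingular information matrix. They do not say which maps allow a coefficient to be learned when the regressors explain little, or with what precision. The present work answers this question. If $\|\bm\beta\|\ge b$, the optimal length of a confidence interval for $\rho_i$ at $\bm\rho=\mb0$ has the order of the positive root $\delta_i$ of
\begin{equation}\label{rate}
T\delta_i^2=\Big[\big\{(1+b^2+\delta_i^2)\mb I_n+\mb W\big\}^{-1}\Big]_{ii}
\end{equation}
with constants that do not depend on $n$ or $T$ (Theorem \ref{t1}). Global identification without instruments is then established (Theorem \ref{t2}), and confidence sets that are short at every parameter value are constructed (Theorem \ref{t3}). On rook grids, $\delta_i$ is the minimax length for both models (Theorem \ref{t4}). Without regressors, it improves from $T^{-1/4}$ to $(\log T/T)^{1/2}$ as a square grid grows, and never reaches $T^{-1/2}$.

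Several ingredients come from elsewhere. The rate $T^{-1/4}$ under singular information in fixed dimension is due to \citet{sargan} and \citet{rotnitzky}. Effective resistance as the variance of an estimator built from edge measurements appears in \citet{barooah}, and the role of the lattice dimension in related problems appears in \citet{abbe}. Local regressions go back to \citet{besag}, and test inversion under weak identification to \citet{ar}. The contribution here is to reduce the SAR model to noisy edge sums and noisy squares of the coefficients, and to find the exact balance between these two sources of information.

\section{Confidence sets for specific spatial coefficients}

The map is a connected graph on $\{1,\ldots,n\}$ that is not complete. Neighbors are written $j\sim k$, the degrees satisfy $d_j\le d$, and $w_{jk}=1/d_j$ if $j\sim k$ and zero otherwise. With $\mb P=\operatorname{diag}(\rho_j)$ and $\mb A=\mb I_n-\mb{WP}$, Equation \eqref{sender} becomes
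\begin{equation*}
\mb A\mb Y_t=\bm\alpha+\mb X_t\bm\beta+\bm\epsilon_t,\qquad t=1,\ldots,T
\end{equation*}
where $T\ge2$ and $\mb X_t$ has $K$ columns. The periods $t\le\lfloor T/2\rfloor$ and $t>\lfloor T/2\rfloor$ form the two halves of the sample. For $\kappa\ge2$, $0<r<1$ and $0\le b\le1$, let $\Theta$ be the class of laws that satisfy the following assumptions:
\begin{enumerate}
\item The $\epsilon_{jt}$ are independent, with mean zero, variance at least $1/\kappa$ and $\E\epsilon_{jt}^8\le\kappa^8$. Their distributions are unknown and may change with $j$ and $t$.
\item The regressors are nonrandom and $\|\mb x_{jt}\|\le\kappa$. For each $j$, the vector that stacks $1$, $\mb x_{jt}$ and $(\mb x_{kt})_{k\sim j}$ has an average outer product, over either half, with eigenvalues at least $1/\kappa$.
\item $\|\bm\rho\|_\infty\le r$, $\|\bm\alpha\|_\infty\le\kappa$ and $b\le\|\bm\beta\|\le\kappa$.
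\end{enumerate}
The choice $b=0$ assumes nothing about the relevance of the regressors and includes $K=0$. A confidence set $I$ for $\rho_i$ is \emph{valid} on a class if it covers $\rho_i$ with probability at least $1-\gamma$ under every law of the class, where $0<\gamma<1$. Its length $|I|$ is its Lebesgue measure. Positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $d,K,\kappa,r,\gamma$. Unmarked norms are Euclidean or spectral.

Let $\mb B$ send a vector $\mb h$ to its edge sums $(h_j+h_k)_{j\sim k}$, and for $z>0$ define
\begin{equation}\label{green}
g_i(z)=\big[\{(1+z)\mb I_n+\mb W\}^{-1}\big]_{ii}=\sum_{k\ge0}\frac{(-1)^k(\mb W^k)_{ii}}{(1+z)^{k+1}}
\end{equation}
where $(\mb W^k)_{ii}$ is the $k$-step return probability of the simple random walk. With $\bm\Delta=\operatorname{diag}(d_j)$, one has $\bm\Delta\{(1+z)\mb I_n+\mb W\}=\mb B^\top\mb B+z\bm\Delta$. Therefore
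\begin{equation}\label{var}
\frac{d_i}{g_i(z)}=\min\Big\{\|\mb{Bh}\|^2+z\sum_jd_jh_j^2:\ h_i=1\Big\}
\end{equation}
It follows that $g_i$ is decreasing, $g_i(2z)\ge g_i(z)/2$, and $1/(1+z)\le g_i(z)\le1/z$. Equation \eqref{rate} reads $T\delta_i^2=g_i(b^2+\delta_i^2)$, so it has a unique positive root, and
\begin{equation}\label{range}
(3T)^{-1/2}\le\delta_i\le\min\big\{T^{-1/4},\ (b^2T)^{-1/2}\big\}
\end{equation}

The reason why edge sums matter is seen in the precision matrix. Fix one half of the sample, let $v_j$ be the average variance of $\epsilon_{jt}$ over it, and put $\mb D=\operatorname{diag}(v_j)$. The average covariance matrix of $\mb Y_t$ has inverse $\bm\Omega=\mb A^\top\mb D^{-1}\mb A$. Define
\begin{equation*}
\lambda_j=\frac1{d_jv_j},\qquad\phi_j=\frac{\rho_j}{\lambda_j},\qquad\mb s=\mb B\bm\phi,\qquad N_{jk}=\sum_{l:\,l\sim j,\,l\sim k}\frac{\lambda_l}{d_l}
\end{equation*}
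Then $c\le\lambda_j\le C$, $|\phi_j|\le C$, and multiplication gives
\begin{equation}\label{omega}
\Omega_{jk}=d_j\lambda_j1_{\{j=k\}}-\lambda_j\lambda_ks_{jk}1_{\{j\sim k\}}+\lambda_j\lambda_kN_{jk}\phi_j\phi_k
\end{equation}
To first order, the coefficients enter only through the sums $s_{jk}=\phi_j+\phi_k$. On a bipartite map, a checkerboard pattern is invisible to these sums.

\subsection{Optimal length on an arbitrary map}

The following procedure is proposed for $\rho_i$. Its formulas are given in \ref{apB}.
\begin{enumerate}
\item Estimate $\bm\Omega$ by regressing each region on those within distance two.
\item Choose edge weights $\mb f$ and region weights $\bm\mu$ such that $\phi_i=\mb f^\top\mb s+\bm\mu^\top\bm\phi$ for all $\bm\phi$, and estimate $\mb f^\top\mb s$ from the entries of $\bm\Omega$ on edges.
\item If $b>\delta_i$, estimate $\bm\mu^\top\bm\phi$ with the regressors. Otherwise, bound it with the entries of $\bm\Omega$ at distance two.
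\item Widen the interval by an observable bound on the nonlinear terms of \eqref{omega}.
\end{enumerate}
Fix $\bm\beta_0$ with $\|\bm\beta_0\|=b$. Let $\Theta_N\subset\Theta$ be the laws with standard normal innovations, $\bm\alpha=\mb0$ and $\bm\beta=\bm\beta_0$, and let $\E_0$ refer to its member with $\bm\rho=\mb0$.

\begin{theorem}\label{t1}
For every map, every region $i$ and every $T\ge2$:
\begin{enumerate}
\item[(a)] Every confidence set valid on $\Theta_N$ satisfies $\E_0|I|\ge c\delta_i$.
\item[(b)] There is an interval valid on $\Theta$ such that $\E|I|\le C(\delta_i+\|\bm\rho\|_\infty^2/\delta_i)$ under every law in $\Theta$.
\end{enumerate}
In particular, the infimum of $\E_0|I|$ over sets valid on $\Theta$ has order $\delta_i$.
\end{theorem}

\begin{proof}
For (b), see \ref{apB}. For (a), let $\mb h$ attain \eqref{var} at $z=b^2+\delta_i^2$. Truncation to $[-1,1]$ increases neither $|h_j|$ nor $|h_j+h_k|$, so one may take $\|\mb h\|_\infty\le1$. For $|a|\le c\delta_i$, let $\mathbb P_a\in\Theta_N$ have $\rho_j=ad_ih_j/d_j$, so that $\rho_i=a$. Write $\mb M=\mb{WP}$, with symmetric and antisymmetric parts $\mb M_+$ and $\mb M_-$. For small $c$, $\|\bm\rho\|_\infty\le r$ and $\|\mb M\|\le C|a|\le1/2$. Since $\tr\mb M=0$, the Kullback--Leibler divergence is
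\begin{align*}
\operatorname{KL}(\mathbb P_0,\mathbb P_a)&=T\Big\{\tfrac12\|\mb M\|_F^2-\log\det(\mb I_n-\mb M)\Big\}+\tfrac12\sum_t\|\mb{MX}_t\bm\beta_0\|^2\\
&=T\Big\{\|\mb M_+\|_F^2+\sum_{k\ge3}\frac{\tr\mb M^k}k\Big\}+\tfrac12\sum_t\|\mb{MX}_t\bm\beta_0\|^2
\end{align*}
The identity $\tr\mb M^3=\tr\mb M_+^3+3\tr(\mb M_+\mb M_-^2)$ gives
$|\tr\mb M^3|\le4\|\mb M_+\|_F\|\mb M\|\|\mb M\|_F$.
The terms with $k\ge4$ add up to at most $\|\mb M\|^2\|\mb M\|_F^2$. Moreover, $\|\mb M\|_F\le C\|\bm\rho\|$, $\|\mb{MX}_t\bm\beta_0\|\le Cb\|\bm\rho\|$, and $M_{jk}+M_{kj}=ad_i(h_j+h_k)/(d_jd_k)$ for $j\sim k$. Hence
\begin{equation*}
\operatorname{KL}(\mathbb P_0,\mathbb P_a)\le CTa^2\big\{\|\mb{Bh}\|^2+(b^2+a^2)\|\mb h\|^2\big\}\le\frac{CTa^2}{g_i(b^2+\delta_i^2)}=\frac{Ca^2}{\delta_i^2}
\end{equation*}
By validity and Pinsker's inequality, $\mathbb P_0(a\in I)\ge(1-\gamma)/2$ once $c$ is small. Integrating over $a$, as in \citet{pratt}, proves (a).
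\end{proof}

The lower bound holds with normal innovations and all other parameters known. Thus unknown heteroskedasticity and non-normality cost only a constant factor at $\bm\rho=\mb0$. The next corollary identifies the maps on which the usual rate is possible.

\begin{corollary}\label{c1}
Let $\mathcal G$ be an infinite connected graph with degrees at most $d$, and let $K=b=0$. Take as map the ball of radius $R$ around a fixed region $i$, and let $L(R,T)$ be the infimum of $\E_0|I|$ over sets valid on $\Theta$. Then
\begin{equation*}
\sup_T\ \limsup_{R\to\infty}\ \sqrt T\,L(R,T)<\infty
\end{equation*}
if and only if $\mathcal G$ contains an odd cycle or its simple random walk is transient.
\end{corollary}

\begin{proof}
By dominated convergence, the series \eqref{green} tends, as $R\to\infty$, to the corresponding series $g(z)$ for $\mathcal G$. By monotonicity, $\delta_i$ tends to the root of $T\delta^2=g(\delta^2)$. Since $\delta\le T^{-1/4}$, the product $T\delta^2$ is bounded in $T$ exactly when $g(0+)<\infty$.

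If $\mathcal G$ is bipartite, the odd terms of \eqref{green} vanish. Then $g(0+)$ is the expected number of visits to $i$, which is finite exactly when the walk is transient. Otherwise there is a closed walk from $i$ with edges $e_1,\ldots,e_\ell$ and $\ell$ odd, and every $\mb h$ satisfies
\begin{equation}\label{odd}
h_i=\frac12\sum_{k=1}^\ell(-1)^{k-1}(\mb{Bh})_{e_k}
\end{equation}
Equation \eqref{var} then gives $g(z)\le d\ell^2$ for all $z$. Theorem \ref{t1} completes the proof.
\end{proof}

By P\'olya's theorem \citep[Chapter 2]{lp}, the usual rate fails on the line and on the planar rook lattice, and holds on the cubic lattice.

\subsection{Global identification and uniformly short confidence sets}

Theorem \ref{t1} controls the length near $\bm\rho=\mb0$. To control it everywhere, Equation \eqref{omega} must be inverted exactly. In this subsection, \emph{every region is assumed to have a neighbor of degree at least three}. Two classes are considered:
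\begin{enumerate}
\item[(Ho)] The map has no triangles, $r<1$ is arbitrary, and the class consists of the laws in $\Theta$ whose innovations share one unknown variance.
\item[(He)] The class is all of $\Theta$, with $r\le r_0$. The constant $r_0>0$ depends only on $d$ and $\kappa$ and is chosen in \ref{apC}.
\end{enumerate}

\begin{theorem}\label{t2}
Under (Ho) or (He), two distinct pairs $(\bm\rho,\mb D)$ and $(\bm\rho',\mb D')$ give the same $\bm\Omega$ if and only if $\mb D'=\mb D$, $\bm\rho'=-\bm\rho$, the map is bipartite, and $d_jv_j\rho_j$ equals some $a\ne0$ on one color class and $-a$ on the other.
\end{theorem}

\begin{proof}
See \ref{apC}.
\end{proof}

Some restriction like (Ho) or (He) is necessary. Suppose that regions $1,2,3$ form a triangle with $d_1=d_2=2$ and $v_1=v_2$. Set $\rho_1=-\rho_2=a$, $\rho_3=4v_1/(d_3v_3)$ and all other coefficients to zero. Then $\rho_3N_{13}=\rho_3N_{23}=\lambda_3$, and \eqref{omega} is unchanged when $a$ is replaced by $-a$. This occurs with equal variances if $d_3\ge5$, and with arbitrarily small coefficients if $v_3/v_1$ is large.

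For a connected subgraph $S$ containing $i$, let $|S|$ be its number of regions. Let $R_S$ be the largest effective resistance between $i$ and a region of $S$, when each edge of $S$ is a unit resistor.

\begin{theorem}\label{t3}
Under (Ho) or (He), there are valid confidence sets for $\rho_i$ with the following properties for every sample.
\begin{enumerate}
\item[(a)] If $b>\delta_i$, an interval of length at most $C\delta_i$.
\item[(b)] If a closed walk of odd length $\ell$ passes through $i$, an interval of length at most $C(\ell/T)^{1/2}$.
\item[(c)] If $S$ is a connected bipartite subgraph containing $i$ with $|S|\le T$, a set contained in two intervals of length $C\eta$, where
\begin{equation*}
\eta^2=R_S/T+(|S|T)^{-1/2}
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
See \ref{apD}.
\end{proof}

The two intervals in (c) reflect the sign ambiguity of Theorem \ref{t2}. Taking for $S$ a tree with $\min\{n,\lceil T^{1/3}\rceil\}$ regions shows that length
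\begin{equation}\label{universal}
C\{(nT)^{-1/4}+T^{-1/3}\}
\end{equation}
is attainable on every such map, without any regressor.

\section{Application to regular grids}

Consider the $n_1\times n_2$ rook grid, with $2\le n_1\le n_2$, $n_2\ge3$ and $n=n_1n_2$. It is bipartite, and each region has a neighbor of degree at least three.

\begin{theorem}\label{t4}
Take model \eqref{sender} under (Ho) or (He), or model \eqref{receiver} under Assumptions 1--3 with any $r<1$. For every region $i$, every $T\ge2$ and every $b\in[0,1]$,
\begin{equation*}
\inf_{I\ \mathrm{valid}}\ \sup\ \E|I|\asymp\delta_i
\end{equation*}
where the supremum is over the class. For $b=0$,
\begin{equation}\label{grid}
\delta_i\asymp(nT)^{-1/4}+(n_1T)^{-1/3}+(\log T/T)^{1/2}
\end{equation}
\end{theorem}

\begin{proof}
Consider first model \eqref{sender}. Theorem \ref{t1}(a) gives the lower bound, and Theorem \ref{t3}(a) gives the upper bound if $b>\delta_i$. Let $\delta\ge\delta_i$ be the root of \eqref{rate} for $b=0$. If $b\le\delta_i$, then
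$T\delta_i^2\ge g_i(2\delta^2)\ge T\delta^2/2$.
Write $\delta_*$ for the right side of \eqref{grid}. It suffices to show that $\delta\ge c\delta_*$ and that some $S$ has $\eta\le C\delta_*$. Indeed, Theorems \ref{t1}(a) and \ref{t3}(c) then also give $\delta\le C\delta_*$.

For the first claim, insert in \eqref{var} the checkerboard signs multiplied by one of the three profiles
\begin{equation*}
1,\qquad(1-\delta k'_j)_+,\qquad\Big(1-\frac{\log(1+k_j)}{\log(1+1/\delta)}\Big)_+
\end{equation*}
where $k_j$ is the distance from $i$ to $j$ and $k'_j$ is its component along the long side. At $z=\delta^2$, the objective is at most $Cn\delta^2$, $Cn_1\delta$ and $C/\log(1+1/\delta)$, respectively. The last bound uses that at most $4(k+1)$ regions lie at distance $k$. Since $g_i(\delta^2)=T\delta^2$ and $\delta\le T^{-1/4}$, it follows that $nT\delta^4\ge c$, $n_1T\delta^3\ge c$ and $T\delta^2\ge c\log T$.

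For the second claim, let $S$ be an $m_1\times m_2$ rectangle containing $i$, with
\begin{equation*}
m_1=\min\{n_1,\lfloor\sqrt T\rfloor\},\qquad m_2=\min\{n_2,\lfloor(m_1T)^{1/3}\rfloor\}
\end{equation*}
so that $m_1\le m_2$ and $|S|\le T$. From any region, send equal flows along nearly straight lattice paths to the $m_1$ regions of a column at distance $\lfloor m_1/2\rfloor$. An edge at distance $k$ carries at most $C/(k+1)$, so this unit flow has energy at most $C(1+\log m_1)$. Two columns can be joined along the rows with energy at most $m_2/m_1$. Effective resistance is the least energy of a unit flow \citep[Chapter 2]{lp}, so $R_S\le C(m_2/m_1+\log m_1)$. Therefore
\begin{equation*}
\eta^2\le C\{(m_1T)^{-2/3}+(m_1n_2T)^{-1/2}+\log T/T\}\le C\delta_*^2
\end{equation*}
because the first two terms are at most $C/T$ when $m_1\ne n_1$.

For model \eqref{receiver}, the proof of Theorem \ref{t1}(a) applies with $\mb M=\mb{PW}$ and $\rho_j=ad_jh_j/d_i$, since $M_{jk}+M_{kj}=a(h_j+h_k)/d_i$ on edges. For the upper bound, put $\mb A=\mb I_n-\mb{PW}$, $\phi_j=\lambda_j\rho_j$ and $z_l=\lambda_l\rho_l^2/d_l$. Then
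\begin{equation*}
\Omega_{jk}=d_j\lambda_j1_{\{j=k\}}-(\phi_j+\phi_k)1_{\{j\sim k\}}+\sum_{l:\,l\sim j,\,l\sim k}z_l
\end{equation*}
A region $l$ that is not a corner is the only common neighbor of two regions on opposite sides of it, so $z_l$ is an entry of $\bm\Omega$. The two neighbors of a corner have just one other common neighbor, which is not a corner. Hence all $z_l$, $\lambda_j$ and $\phi_j+\phi_k$ are linear functions of nearby entries of $\bm\Omega$. Lemma \ref{l2} holds for this $\mb A$, with $\bm\Gamma_{jj}=d_j\lambda_j\bm\beta$ and $\bm\Gamma_{kj}=-\phi_j\bm\beta$ for $k\sim j$. Lemma \ref{l1} then supplies all the estimates listed in Lemma \ref{l5}, and \ref{apD} applies with $1/\lambda_j$ in place of $\lambda_j$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Map & Minimax length\\
\hline
Rook grid with $n$ fixed & $T^{-1/4}$\\
Rook strip of fixed width, $n\ge T^{1/3}$ & $T^{-1/3}$\\
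Square rook grid, $n\ge T/\log^2T$ & $(\log T/T)^{1/2}$\\
Queen grid, model \eqref{sender} under (He) & $T^{-1/2}$\\
\hline
\end{tabular}
\caption{Order of the minimax length for one coefficient when $b=0$.}
\label{tab}
\end{table}

Table \ref{tab} collects the main cases. Its last row follows from Theorem \ref{t3}(b) with $\ell=3$, Theorem \ref{t1}(a) and \eqref{range}. Strips show that the general bound \eqref{universal} cannot be improved. Observing more regions therefore improves the rate for a fixed region, even though each new region brings a new parameter.

The normal limit in Theorem 1 of \citet{cruz} consequently needs an identification condition. On their grids, with zero intercept and slopes, checkerboard coefficients are not identified, and no estimator is uniformly $\sqrt T$-consistent near $\bm\rho=\mb0$. Their simulations use strong regressors, for which \eqref{range} gives $\delta_i\asymp T^{-1/2}$ at every $n$, in agreement with what they observe.

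\section{Conclusions}

One equation combines the shape of the map, the strength of the regressors and the length of the panel into the attainable precision for a specific spatial coefficient. It gives the optimal length at spatial independence on every map considered, and the minimax length on rook grids. With weak regressors, the choice between rook and queen contiguity changes the rate itself.

Some limits should be noted. The constants are not sharp, and the confidence sets use the known bounds that define $\Theta$. For model \eqref{sender} with heteroskedastic innovations, Theorem \ref{t1} allows every $r<1$, but the uniform results require $r\le r_0$. The worst-case length is not claimed to be $\delta_i$ on every irregular map. Serial dependence and lagged responses are not covered.

\appendix

\section{Estimation of the precision matrix}\label{apA}

All vectors below have a bounded number of coordinates attached to each region. A pair of nearby regions is attached to one of its members. A function between such vectors is \emph{local} if each output coordinate depends only on input coordinates within a bounded distance.

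An estimate $\hat{\mb z}$ is \emph{regular} for $\mb z$ if, under every law of the class, $\max_k\|\hat z_k-z_k\|_{L^4}\le CT^{-1/2}$ and $\hat{\mb z}-\mb z=\mb U+\mb V$, where
\begin{equation*}
\|\mb a^\top\mb U\|_{L^4}\le C\|\mb a\|T^{-1/2}\ \text{ for all nonrandom }\mb a,\qquad\max_k\|V_k\|_{L^2}\le C/T
\end{equation*}
In that case
\begin{equation}\label{reg}
\|\mb a^\top(\hat{\mb z}-\mb z)\|_{L^2}\le C\big(\|\mb a\|T^{-1/2}+\|\mb a\|_1T^{-1}\big)
\end{equation}

\begin{lemma}\label{l1}
Let $\hat{\mb z}$ be regular for $\mb z$. Let $F$ be a known local function whose coordinates and their first two derivatives are bounded by $C$ on $\{\|\mb z'-\mb z\|_\infty\le c\}$. Truncate each coordinate of $F(\hat{\mb z})$ to a known subinterval of $[-C,C]$ that contains a $c$-neighborhood of its true value, using the midpoint where it is undefined. The result $\hat F$ is regular for $F(\mb z)$.
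\end{lemma}

\begin{proof}
Let $u_k$ be the norm of the part of $\hat{\mb z}-\mb z$ on which $F_k$ depends, and let $\mb J$ be the Jacobian at $\mb z$. Then
\begin{equation*}
|\hat F_k-F_k(\mb z)|\le Cu_k,\qquad|\hat F_k-F_k(\mb z)-\{\mb J(\hat{\mb z}-\mb z)\}_k|\le Cu_k^2
\end{equation*}
by Taylor's theorem when $u_k$ is small and by boundedness otherwise. Also $\|u_k^2\|_{L^2}\le C/T$. By locality, $\mb J$ has bounded absolute row and column sums, hence bounded spectral norm. Thus $\mb{JU}$ serves as the first part of the decomposition, and $\mb{JV}$ plus the remainder as the second.
\end{proof}

Estimates of quantities bounded away from zero are always truncated to intervals bounded away from zero. Define the $K$-vectors $\bm\Gamma_{jk}=(\mb A^\top\mb D^{-1})_{jk}\bm\beta$. In model \eqref{sender},
\begin{equation}\label{gamma}
\bm\Gamma_{jj}=d_j\lambda_j\bm\beta,\qquad\bm\Gamma_{jk}=-\lambda_j\lambda_k\phi_j\bm\beta\quad(k\sim j)
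\end{equation}
The entries $\bm\Gamma_{jk}$ vanish beyond distance one and $\Omega_{jk}$ beyond distance two. Only the remaining entries are estimated.

\begin{lemma}\label{l2}
In either model, each half of the sample gives a regular estimate of its own $(\bm\Omega,\bm\Gamma)$.
\end{lemma}

\begin{proof}
The matrices $\mb{WP}$ and $\mb{PW}$ have operator norm at most $r$ for the supremum norm and for the norm $(\sum_jd_jh_j^2)^{1/2}$. Hence $\|\mb A\|$, $\|\mb A^{-1}\|$ and $|\E y_{jt}|$ are at most $C$.

Let $\mb z_{jt}$ stack $y_{jt}$, the other responses within distance two of $j$, the constant $1$, and the regressors within distance one. Let $\hat{\mb Q}_j$ be the average of $\mb z_{jt}\mb z_{jt}^\top$ over the half, and $\mb Q_j=\E\hat{\mb Q}_j$. For coefficients $\mb u$ on the responses and $\mb u'$ on the other entries, Assumptions 1 and 2 bound the quadratic form of $\mb Q_j$ below by
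$c\|\mb u\|^2+(\kappa^{-1/2}\|\mb u'\|-C\|\mb u\|)_+^2$.
So the eigenvalues of $\mb Q_j$ lie in $[c,C]$.

A centered linear combination of the entries of all the $\hat{\mb Q}_j$, with coefficient vector $\mb a$, is the time average of
\begin{equation*}
\bm\epsilon_t^\top\mb H\bm\epsilon_t-\E(\bm\epsilon_t^\top\mb H\bm\epsilon_t)+\mb h_t^\top\bm\epsilon_t,\qquad\|\mb H\|_F+\|\mb h_t\|\le C\|\mb a\|
\end{equation*}
The bound holds because each response occurs in boundedly many entries. For independent centered variables with bounded eighth moments, the $L^4$ norm of a linear form or a centered quadratic form is at most a constant times the Euclidean norm of its coefficients \citep{whittle}. Applying this to all innovations of the half shows that $(\hat{\mb Q}_j)_j$ is regular, with $\mb V=\mb0$.

Finally, $\bm\zeta_t=\mb A^\top\mb D^{-1}\bm\epsilon_t$ has coordinates
\begin{equation*}
\zeta_{jt}=\sum_k\Omega_{jk}y_{kt}-(\mb A^\top\mb D^{-1}\bm\alpha)_j-\sum_k\bm\Gamma_{jk}^\top\mb x_{kt}
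\end{equation*}
It has mean zero, and the time average of $\E(\bm\zeta_t\mb Y_t^\top)$ is $\mb I_n$. The displayed coefficients therefore form the first column of $\mb Q_j^{-1}$. Apply Lemma \ref{l1}, and average the two estimates of $\Omega_{jk}=\Omega_{kj}$.
\end{proof}

\section{Proof of Theorem \ref{t1}(b)}\label{apB}

For each $j$, fix distinct non-adjacent regions $j'$ and $j''$ with a common neighbor, all three within distance two of $j$. If some region is at distance two from $j$, take $j'=j$. Otherwise $j$ is adjacent to all other regions, and two of them are non-adjacent because the map is not complete.

Let $\omega_j$ be the Euclidean norm of the off-diagonal entries of $\bm\Omega$ with both indices within distance six of $j$. Put $\lambda_j^\circ=\Omega_{jj}/d_j\ge\lambda_j$ and $s_{jk}^\circ=-\Omega_{jk}/(\lambda_j^\circ\lambda_k^\circ)$. Note that in a triangle $j,k,l$,
\begin{equation}\label{tri}
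4\phi_j\phi_k=s_{jk}^2-(s_{jl}-s_{kl})^2
\end{equation}

\begin{lemma}\label{l3}
Throughout $\Theta$, for every $j$ and $k\sim j$,
\begin{gather*}
|\lambda_j^\circ-\lambda_j|+|\lambda_k^\circ-\lambda_k|\le C\omega_j,\qquad|s_{jk}^\circ-s_{jk}|\le C\omega_j^2,\\
c\phi_j^2\le\Omega_{j'j''}+C\omega_j^2
\end{gather*}
\end{lemma}

\begin{proof}
Equation \eqref{omega} gives $|\phi_l|\le C(|\Omega_{lm}|+|\phi_m|)$ for $l\sim m$, and $|\phi_{l'}\phi_{l''}|\le C|\Omega_{l'l''}|$. Follow a path of length at most two from $l$ to whichever of $l',l''$ has the smaller $|\phi|$. Since $\omega_j\le C$, this gives $\phi_l^2\le C\omega_j$ for all $l$ within distance four of $j$. By \eqref{omega}, the regions and edges in that ball satisfy $|\lambda_l^\circ-\lambda_l|\le C\omega_j$ and $|s_{lm}|\le C\omega_j$. This includes the first claim.

Next, $s_{jk}=-\Omega_{jk}/(\lambda_j\lambda_k)+N_{jk}\phi_j\phi_k$. The first term is within $C\omega_j^2$ of $s_{jk}^\circ$. The second is zero unless the edge is in a triangle, and then \eqref{tri} bounds it by $C\omega_j^2$.

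Finally, the bounds on $\mb s$ give $|\phi_j|\le|\phi_{j'}|+C\omega_j$ and $|\phi_{j'}-\phi_{j''}|\le C\omega_j$. Multiplying $\phi_{j'}^2\le2\phi_{j'}\phi_{j''}+(\phi_{j'}-\phi_{j''})^2$ by $\lambda_{j'}\lambda_{j''}N_{j'j''}\in[c,C]$ proves the third claim.
\end{proof}

The next lemma supplies the weights. Its Euclidean bounds control the variance, and its $\ell_1$ bounds control the accumulated bias.

\begin{lemma}\label{l4}
Let $m>0$ and $g=g_i(m^2)$. There are $\mb f$ and $\bm\mu$ such that $\mb B^\top\mb f+\bm\mu$ is the $i$-th basis vector $\mb e_i$, and
\begin{equation*}
\|\mb f\|\le C\sqrt g,\qquad\|\mb f\|_1\le C/m,\qquad\|\bm\mu\|\le Cm\sqrt g,\qquad\|\bm\mu\|_1\le C
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact convex set of vectors $\mb B^\top\mb f+\bm\mu$ that obey the four bounds with $C=1$. Its support function is
\begin{equation*}
\mathcal N(\mb h)=\min_{\mb{Bh}=\mb u+\mb u'}\Big(\sqrt g\|\mb u\|+\frac{\|\mb u'\|_\infty}m\Big)+\min_{\mb h=\mb a+\mb a'}\big(m\sqrt g\|\mb a\|+\|\mb a'\|_\infty\big)
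\end{equation*}
By the separation theorem, it suffices to show that $\mathcal N(\mb h)\le1$ implies $|h_i|\le C$.

Take minimizing decompositions and put $\tilde h_j=\operatorname{sign}(h_j)(|h_j|-2)_+$. On the support of $\tilde{\mb h}$, $|a_j|\ge\max\{1,|\tilde h_j|\}$. So both $\|\tilde{\mb h}\|^2$ and the size of the support are at most $\|\mb a\|^2\le1/(m^2g)$. Thresholding is odd and 1-Lipschitz, so $|\mb B\tilde{\mb h}|\le|\mb{Bh}|$ entrywise. Moreover, $\mb B\tilde{\mb h}$ has at most $d/(m^2g)$ nonzero entries. Therefore
\begin{equation*}
\|\mb B\tilde{\mb h}\|\le\|\mb u\|+\|\mb u'\|_\infty\{d/(m^2g)\}^{1/2}\le(1+\sqrt d)/\sqrt g
\end{equation*}
Equation \eqref{var} yields $\tilde h_i^2\le g(\|\mb B\tilde{\mb h}\|^2+dm^2\|\tilde{\mb h}\|^2)\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}(b)]
Use the first half of the sample, write $\delta=\delta_i$, and apply Lemma \ref{l4} with $m^2=b^2+\delta^2$. Then $g=T\delta^2$ and $\phi_i=\mb f^\top\mb s+G$, where $G=\bm\mu^\top\bm\phi$. Since $1/T\le3\delta^2$, Equation \eqref{reg} gives, for regular estimates,
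\begin{equation}\label{noise}
\|\mb f^\top(\hat{\mb z}-\mb z)\|_{L^2}\le C\delta,\qquad\|\mb a^\top(\hat{\mb z}-\mb z)\|_{L^2}\le Cm\delta\quad\text{if all }|a_j|\le|\mu_j|
\end{equation}
Hats denote the regular estimates from Lemmas \ref{l1} and \ref{l2}. The symbol $Z$ denotes a nonnegative variable with $\E Z\le C\delta$, which may change between occurrences. Define
\begin{equation*}
\nu_j=1_{\{j=i\}}+|\mu_j|+\delta\sum_{k\sim j}|f_{jk}|,\qquad H=\delta+\delta^{-1}\sum_j\nu_j\omega_j^2
\end{equation*}
Then $\sum_j\nu_j\le C$, and $2\omega_j\le\delta+\omega_j^2/\delta$ gives $\sum_j\nu_j\omega_j\le CH$. By Lemma \ref{l3} and \eqref{noise},
\begin{equation*}
|\mb f^\top(\hat{\mb s}^\circ-\mb s)|+|\hat\lambda_i^\circ-\lambda_i|\le CH+Z
\end{equation*}

\emph{Case $b\le\delta$.} Put $\hat G=0$ and $J=\sum_j|\mu_j|\Omega_{j'j''}$. By the Cauchy--Schwarz inequality and Lemma \ref{l3},
$G^2\le C\sum_j|\mu_j|\phi_j^2\le C(J_++H^2)$.
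The estimate $\hat J$ obtained from $\hat{\bm\Omega}$ has $\E|\hat J-J|\le C\delta^2$ by \eqref{noise}.

\emph{Case $b>\delta$.} Put $J=\hat J=0$. With one fixed neighbor $k$ for each $j$, let
\begin{equation*}
\bm\beta_j^\circ=\bm\Gamma_{jj}/(d_j\lambda_j^\circ),\qquad\bm\pi_j^\circ=-\bm\Gamma_{jk}/(\lambda_j^\circ\lambda_k^\circ)
\end{equation*}
By \eqref{gamma} and Lemma \ref{l3}, these are within $C\|\bm\beta\|\omega_j$ of $\bm\beta$ and $\phi_j\bm\beta$. Write $G=\|\bm\mu\|_1u_0$, with $|u_0|\le d\kappa^2$. Let $\hat u$ minimize the norm of
\begin{equation}\label{ratio}
\sum_j\mu_j\hat{\bm\pi}_j^\circ-u\sum_j|\mu_j|\hat{\bm\beta}_j^\circ,\qquad|u|\le d\kappa^2
\end{equation}
and put $\hat G=\|\bm\mu\|_1\hat u$. By \eqref{noise} and $m\le\sqrt2\|\bm\beta\|$, the vector \eqref{ratio} differs from $\|\bm\mu\|_1(u_0-u)\bm\beta$ by at most $\|\bm\beta\|(CH+Z)$, uniformly in $u$. Comparing $\hat u$ with $u_0$ gives $|\hat G-G|\le CH+Z$.

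In both cases, $\hat\rho_i=\hat\lambda_i^\circ(\mb f^\top\hat{\mb s}^\circ+\hat G)$ satisfies
$|\hat\rho_i-\rho_i|\le C(H+J_+^{1/2})+Z$.
Compute $\hat\omega_j$ and $\hat H$ from $\hat{\bm\Omega}$. Since $\E(\hat\omega_j-\omega_j)^2\le C/T\le C\delta^2$,
\begin{equation*}
H\le2\hat H+Z,\qquad\hat H\le2H+Z,\qquad|\hat J_+^{1/2}-J_+^{1/2}|\le Z
\end{equation*}
As $\hat H\ge\delta$, Markov's inequality shows that the interval
\begin{equation*}
\hat\rho_i\pm C_0\big(\hat H+\hat J_+^{1/2}\big)
\end{equation*}
is valid for a large constant $C_0$. By \eqref{omega}, $\omega_j\le C\|\bm\rho\|_\infty$ and $|J|\le C\|\bm\rho\|_\infty^2$, which gives the stated expected length.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{apC}

\begin{lemma}\label{l5}
Under (Ho) or (He), $\bm\Omega$ determines $\bm\lambda$, $\mb s$ and all $\phi_j^2$. Each half of the sample gives regular estimates of $\bm\lambda$, $\mb s$, $(\rho_j^2)_j$, $(\phi_j\bm\beta)_j$ and the vector with one copy of $\bm\beta$ for each region.
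\end{lemma}

\begin{proof}
For distinct $j,k$ with a common neighbor, define a function $p_{jk}$ of $(\bm\lambda,\mb s,\bm\Omega)$ as follows. If $j\not\sim k$, it is $\Omega_{jk}/(\lambda_j\lambda_kN_{jk})$. If $j\sim k$, it is one quarter of the right side of \eqref{tri}, for a fixed common neighbor. At the true values, $p_{jk}=\phi_j\phi_k$. For an edge in no triangle, put $p_{jk}=0$.

For each $j$, choose a neighbor $l$ that has two further neighbors $k_1,k_2$, and put
\begin{equation}\label{square}
q_j=(s_{jl}-s_{k_1l})(s_{jl}-s_{k_2l})+p_{jk_1}+p_{jk_2}-p_{k_1k_2}
\end{equation}
At the true values the first term is $(\phi_j-\phi_{k_1})(\phi_j-\phi_{k_2})$, so $q_j=\phi_j^2$. By \eqref{square}, \eqref{gamma} and Lemma \ref{l1}, it suffices to recover $\bm\theta=(\bm\lambda,\mb s)$ and to estimate it regularly.

\emph{Case (Ho).} Let $\tau\in[\kappa^{-2},\kappa]$ be the inverse of the common variance, and put $\psi_j=d_j\rho_j$ and $a_j=d_j^2/\sum_{l\sim j}d_l^{-2}\ge1$. There are no triangles. By \eqref{omega}, the entries of $\bm\Omega$ at distances zero, one and two are therefore known nonzero multiples of
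\begin{equation*}
\tau(a_j+\psi_j^2),\qquad\tau(\psi_j+\psi_k),\qquad\tau\psi_j\psi_k
\end{equation*}
Take three neighbors of one region. For each member $j$ of the triple, with other members $k_1,k_2$, put $u_j=(\psi_j-\psi_{k_1})(\psi_j-\psi_{k_2})$. Then $F_j=\tau(a_j+u_j)$ is a known linear function of $\bm\Omega$, and $F_j'=\tau^2u_j$ is a known quadratic function. Whenever $u_j\le1/2$,
\begin{equation}\label{root}
\tau=\frac{F_j+(F_j^2-4a_jF_j')^{1/2}}{2a_j}
\end{equation}
and the radicand is $\tau^2(a_j-u_j)^2\ge\tau^2/4$. The member with the median value of $\psi$ has $F_j'\le0$.

Let $\varphi$ be a smooth nonnegative function that equals one on $(-\infty,0]$ and zero on $[\kappa^{-4}/4,\infty)$. Average the three expressions \eqref{root} with weights proportional to $\varphi(F_j')$. Near the true $\bm\Omega$, the sum of these values of $\varphi$ is bounded below, and only members whose true $u_j$ is at most $1/2$ have nonzero weight. The average thus has bounded derivatives there and equals $\tau$ at the true value. For each region, use the triple chosen in \eqref{square}. Then $\lambda_j=\tau/d_j$ and $s_{jk}=-\Omega_{jk}/(\lambda_j\lambda_k)$ are smooth local functions of $\bm\Omega$, and Lemma \ref{l1} applies.

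\emph{Case (He).} By \eqref{omega}, $\bm\theta$ is a fixed point of the local function $\Psi(\cdot,\bm\Omega)$ with coordinates
\begin{equation*}
\Psi_j=\frac{\Omega_{jj}-\lambda_j^2N_{jj}q_j}{d_j},\qquad\Psi_{jk}=N_{jk}p_{jk}-\frac{\Omega_{jk}}{\lambda_j\lambda_k}\quad(j\sim k)
\end{equation*}
For $0<u\le1$, restrict its arguments to the box
\begin{equation*}
\frac1{2d\kappa^2}\le\lambda_j\le2\kappa,\qquad|s_{jk}|\le u,\qquad|\Omega_{jj}|\le3d\kappa,\qquad|\Omega_{jk}|\le u\quad(j\ne k)
\end{equation*}
On this box, every partial derivative of $\Psi$ with respect to $\bm\theta$ is bounded by $u$ times a constant depending only on $d$ and $\kappa$. Fix $u$ so small that this Jacobian is dominated entrywise, in absolute value, by a fixed matrix with row and column sums at most $1/2$. Then choose $r_0$ so that the true values satisfy $|s_{jk}|,|\Omega_{jk}|\le u/2$ for $j\ne k$, and $\Omega_{jj}\le2d\kappa$. They then lie inside the box with a fixed margin. Since $\Psi$ is $\frac12$-Lipschitz in $\bm\theta$ for the supremum norm, $\bm\Omega$ determines $\bm\theta$.

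Truncate $\hat{\bm\Omega}$ to the box, which preserves regularity. Let $\hat{\bm\theta}$ be the unique fixed point of $\Psi(\cdot,\hat{\bm\Omega})$ followed by truncation to the box. The entrywise domination and Minkowski's inequality give
\begin{equation*}
\max_k\|\hat\theta_k-\theta_k\|_{L^4}\le\tfrac12\max_k\|\hat\theta_k-\theta_k\|_{L^4}+CT^{-1/2}
\end{equation*}
so the left side is at most $CT^{-1/2}$. The Taylor argument of Lemma \ref{l1} now yields
\begin{equation*}
(\mb I-\mb J_1)(\hat{\bm\theta}-\bm\theta)=\mb J_2(\hat{\bm\Omega}-\bm\Omega)+\mb R,\qquad\max_k\|R_k\|_{L^2}\le C/T
\end{equation*}
where $\mb J_1$ and $\mb J_2$ are the two Jacobians of $\Psi$ at the true values, and $\bm\Omega$ is read as a vector. Both $(\mb I-\mb J_1)^{-1}$ and $\mb J_2$ have bounded absolute row and column sums. Hence $\hat{\bm\theta}$ is regular.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
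By Lemma \ref{l5}, two pairs with the same $\bm\Omega$ have $\mb D'=\mb D$, $\mb B(\bm\phi'-\bm\phi)=\mb0$ and $\phi_j'^2=\phi_j^2$. If they are distinct, connectedness forces the map to be bipartite, with $\bm\phi'-\bm\phi$ equal to some $-2a\ne0$ on one class and $2a$ on the other. Equality of the squares then gives $\bm\phi'=-\bm\phi$, with $\phi_j=a$ and $\phi_j=-a$ on the two classes. Conversely, such a pair has $\mb s=\mb0$, so \eqref{omega} is unchanged by the change of sign.
\end{proof}

\section{Proof of Theorem \ref{t3}}\label{apD}

\begin{proof}
Only the estimates of Lemma \ref{l5} and the relations $\rho_j=\lambda_j\phi_j$ and $\mb s=\mb B\bm\phi$ are used. Here $\bm\lambda$, $\bm\phi$ and $\mb s$ refer to the first half.

(a) Repeat the case $b>\delta$ of \ref{apB} with the regular estimates of $\lambda_j$, $\mb s$, $\bm\beta$ and $\phi_j\bm\beta$ in place of those marked with a circle. All terms involving $\omega_j$ disappear, so $\E|\hat\rho_i-\rho_i|\le C\delta_i$. Markov's inequality gives the interval.

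(b) Assume $\ell\le T$, since otherwise $[-1,1]$ suffices. A shortest odd closed walk from $i$ lifts to a path in the bipartite double cover, so it uses each edge at most twice. Equation \eqref{odd} gives $\phi_i=\mb f^\top\mb s$ with $\|\mb f\|^2\le\|\mb f\|_1\le\ell$. By \eqref{reg}, $\hat\lambda_i\mb f^\top\hat{\mb s}$ estimates $\rho_i$ with $L^2$ error at most $C(\ell/T)^{1/2}$.

(c) Let $\chi_j=\pm1$ be the coloring of $S$ with $\chi_i=1$. On an edge of $S$, $s_{kl}$ equals $\chi_k\phi_k-\chi_l\phi_l$ up to sign. The unit current between $i$ and $j$ therefore provides weights $\mb f^j$ on the edges of $S$ such that
\begin{equation*}
\phi_j=\chi_j\phi_i+\mb f^{j\top}\mb s,\qquad\|\mb f^j\|^2\le R_S
\end{equation*}
For a candidate value $x$ of $\rho_i$, define from the first half
\begin{equation*}
\hat\rho_j(x)=\hat\lambda_j\big(\chi_jx/\hat\lambda_i+\mb f^{j\top}\hat{\mb s}\big),\qquad j\in S
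\end{equation*}
Thus $\hat{\bm\rho}(x)=\hat{\bm\rho}(0)+x\mb a$ with $c\le|a_j|\le C$. Below, products of vectors are entrywise and $\|\cdot\|_S$ is the root mean square over $S$. Let $\hat{\mb z}$ be the regular estimate of $\bm\rho^2$ from the second half. Let $\bm\Pi$ be the orthogonal projection of $\mathbb R^S$ onto the span of $\mb a\hat{\bm\rho}(0)$ and $\mb a^2$. The confidence set is
\begin{equation*}
I=\Big\{x:\ \|\bm\Pi\{\hat{\bm\rho}(x)^2-\hat{\mb z}\}\|_S\le C_1\eta\big(\|\hat{\bm\rho}(x)\|_S+\eta\big)\Big\}
\end{equation*}

\emph{Coverage.} Note that $\eta^2\ge1/T$, because $|S|\le T$. Put $\bm\xi=\hat{\bm\rho}(\rho_i)-\bm\rho$. Write $\hat{\mb s}-\mb s=\mb U+\mb V$ as in the definition of regularity, restricted to the edges of $S$. Then $|\xi_j|\le\xi_j'+\xi''$, where
\begin{equation*}
\xi_j'=C\big(|\hat\lambda_j-\lambda_j|+|\hat\lambda_i-\lambda_i|+|\mb f^{j\top}\mb U|\big),\qquad\xi''=CR_S^{1/2}\|\mb V\|
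\end{equation*}
Regularity gives $\|\xi_j'\|_{L^4}\le C\eta$ and $\E(\xi'')^2\le CR_S|S|/T^2\le C\eta^2$. By Markov's inequality, with probability at least $1-\gamma/2$,
\begin{equation*}
\|\bm\xi\|_S\le C\eta,\qquad\|\bm\xi^2\|_S\le C\eta^2,\qquad\|\bm\rho\bm\xi\|_S\le C\eta\|\bm\rho\|_S
\end{equation*}
On this event, $\|\hat{\bm\rho}(\rho_i)^2-\bm\rho^2\|_S\le C\eta(\|\hat{\bm\rho}(\rho_i)\|_S+\eta)$.

The projection $\bm\Pi$ has rank at most two and is independent of $\hat{\mb z}$. Applying \eqref{reg} conditionally to an orthonormal basis of its range gives
\begin{equation*}
\E\|\bm\Pi(\hat{\mb z}-\bm\rho^2)\|_S\le C\{(|S|T)^{-1/2}+T^{-1}\}\le C\eta^2
\end{equation*}
A second use of Markov's inequality shows that $I$ is valid for a large constant $C_1$.

\emph{Length.} Let $x,x'\in I$, and put $u=|x-x'|$ and $u'=\|\hat{\bm\rho}(x)+\hat{\bm\rho}(x')\|_S$. The vector
\begin{equation*}
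\hat{\bm\rho}(x)^2-\hat{\bm\rho}(x')^2=(x-x')\,\mb a\,\{\hat{\bm\rho}(x)+\hat{\bm\rho}(x')\}
\end{equation*}
lies in the range of $\bm\Pi$ and has norm at least $cuu'$. Also $\|\hat{\bm\rho}(x)\|_S+\|\hat{\bm\rho}(x')\|_S\le u'+Cu$. The definition of $I$ gives $uu'\le C\eta(u+u'+\eta)$, and hence $\min\{u,u'\}\le C\eta$.

If $x_*$ minimizes $\|\hat{\bm\rho}(\cdot)\|_S$, the Pythagorean theorem gives $u'\ge c|x+x'-2x_*|$. So, once one point $x\in I$ is fixed, every other point of $I$ is within $C\eta$ of $x$ or of $2x_*-x$.
\end{proof}

\end{document}
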